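# Single Jumps or Hermite Expansions: Efficiency Bounds for Densities of Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a sum $S_k=X_1+\cdots+X_k$ of independent copies of $X\in\mathbb R^d$ is to be estimated from $n$ observations of $X$. Hjort asked how this problem changes on the way from $k=1$ to the central limit theorem. The answer depends on the ordered nonlinear canonical correlations between $X_1$ and $S_k$, and we show that every density belongs to one of two classes. In the first, the sum can reveal a single rare summand, and these correlations all equal $k^{-1/2}$. In the second, $X$ has an exponential moment, and the correlations form blocks of exact order $k^{-m/2}$, $m=1,2,\ldots$, with explicit constants and asymptotically Hermite canonical variables.

Let $D_k$ be $k$ times the chi-squared information between $X_1$ and $S_k$. If $D_k$ is ever finite, it decreases to $d$. If the density also satisfies a Hölder condition in Hellinger distance, the local minimax risk under squared Hellinger loss is asymptotically
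$$2\{1-(1+k/2n)^{-D_k/4}\},$$
uniformly over all $k$ above an explicit threshold. Both conditions hold for every log-concave density.

**Key words:** *canonical correlations, central limit theorem, convolution density, Fisher information, Hellinger loss, Hermite expansions, local minimax risk, U-statistics*

## 1. Background, questions and summary

Let $X_1,\ldots,X_n$ be independent with density $f$ on $\mathbb R^d$. Write $f_k$ for the density of $S_k$ and $p_k$ for that of $S_k/\sqrt k$. The bandwidth selectors of Hjort (1999) exploit the fact that a convolution is a tamer object than $f$. It lends itself to short Hermite expansions, and it can be estimated with variance of order $1/n$. In his Section 7.8, Hjort conjectures that estimating $p_k$ keeps getting easier as $k$ grows, and asks for a precise account of the passage to the normal limit.

Consider estimating $\mathrm E\,w(S_k)$. One may average $w$ over $N=n/k$ disjoint sums, or form the average $U_n(w)$ over all $\binom nk$ sums. For large $N$, the variance of the second estimator divided by that of the first is
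$$\rho_k(w)=\frac{k\,\mathrm{Var}\,\mathrm E\{w(S_k)\mid X_1\}}{\mathrm{Var}\,w(S_k)}\in[0,1]. \tag{1.1}$$
A small ratio means that the convolution structure makes this feature of $p_k$ cheap to estimate. For $k\ge2$ define
$$\lambda_j(k)=\sup_{\dim W=j}\ \min_{0\ne w\in W}\rho_k(w),\qquad D_k=\sum_{j\ge1}\lambda_j(k), \tag{1.2}$$
where $W$ ranges over spaces of centred, square integrable functions of $S_k$. Then $\{\lambda_j(k)/k\}^{1/2}$ is the $j$th canonical correlation between $X_1$ and $S_k$, in the min–max sense. The sum $D_k$ will act as the effective number of parameters in $p_k$.

Dembo, Kagan and Shepp (2001) proved that $\lambda_1(k)=1$ when the variance is finite. The whole sequence is known for the normal, gamma and other Meixner laws, where the canonical variables are polynomials (Eagleson, 1964; Diaconis, Khare and Saloff-Coste, 2008). For general laws the closest work is Johnson (2020), who bounds $\lambda_2(k)$ on the line from both sides, with constants that need not agree. Here we determine the asymptotics of every $\lambda_j(k)$, for every density, in every dimension.

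Section 2 gives the variance identities and a monotone limit theorem for information. Section 3 presents the dichotomy, and Section 4 studies $D_k$. Section 5 obtains the exact risk in one formula, under a finiteness and a smoothness condition. It covers fixed $k$ above a threshold, growing $k$, and $k$ larger than $n$. Section 6 returns to Hjort's conjecture. The three main theorems are proved in the Appendix.

## 2. Exact variances and the information in a sum

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the relevant probability law, and $L^2_0$ is the subspace with mean zero. Let $\mathrm E_i$ integrate out $X_i$. The Hoeffding (1948) kernels of $w\in L^2(f_k)$ are
$$w_r(X_1,\ldots,X_r)=(I-\mathrm E_1)\cdots(I-\mathrm E_r)\,\mathrm E_{r+1}\cdots \mathrm E_k\,w(S_k).$$
The centred variable $w(S_k)$ is the sum of the orthogonal terms $w_r(X_{i_1},\ldots,X_{i_r})$, and
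$$\mathrm{Var}\,w(S_k)=\sum_{r=1}^k\binom kr\|w_r\|^2,\qquad 
\mathrm{Var}\,U_n(w)=\sum_{r=1}^k\binom kr^2\binom nr^{-1}\|w_r\|^2. \tag{2.1}$$
Since $\binom kr/\binom nr\le N^{-r}$, the exact variance ratio is within $1/N$ of (1.1).

Define the contraction $T_k:L^2_0(f_k)\to L^2_0(f)$, its adjoint and their product by
$$T_kw=\sqrt k\,w_1,\qquad T_k^*u=\mathrm E\Bigl\{k^{-1/2}\sum_{i\le k}u(X_i)\Bigm|S_k\Bigr\},\qquad \Lambda_k=T_kT_k^*.$$
The $\lambda_j(k)$ are the min–max values of both $T_k^*T_k$ and $\Lambda_k$. The density of $(X_1,S_k)$ with respect to the product of its marginals is $K(x,s)=f_{k-1}(s-x)/f_k(s)$. Thus $T_k$ has kernel $\sqrt k\,(K-1)$, and its squared Hilbert–Schmidt norm is
$$D_k=k\Bigl\{\iint_{f_k(s)>0} \frac{f(x)f_{k-1}(s-x)^2}{f_k(s)}\,dx\,ds-1\Bigr\}\le\infty. \tag{2.2}$$
Let $\Pi$ be the orthogonal projection of $L^2_0(f)$ onto the affine functions it contains.

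**Information Proposition.** *For every density $f$, the operators $\Lambda_k$ decrease with $k$ and converge strongly to $\Pi$. In particular, $D_k$ and each $\lambda_j(k)$ are nonincreasing.*

Monotonicity comes from the argument of Dembo, Kagan and Shepp, as used by Courtade (2016). By (2.1), conditioning on $S_k$ multiplies the variance of a function of $S_{k+1}$ by at most $k/(k+1)$. By duality the same holds with $S_k$ and $S_{k+1}$ interchanged. Applying this to $\mathrm E\{u(X_1)\mid S_k\}$ gives $\|T_{k+1}^*u\|\le\|T_k^*u\|$. So a strong limit $\Lambda$ exists.

Take $w=\sqrt k\,T_k^*u$. Then $w_1=\Lambda_ku$, and $\|w_r\|^2\le k\|u\|^2/\binom kr\to0$ for fixed $r\ge2$. For fixed $\ell$, therefore, $\mathrm E(w\mid S_\ell)$ converges to $\sum_{i\le\ell}v(X_i)$, where $v=\Lambda u$. Hence this sum is almost surely a function $h_\ell(S_\ell)$, for every $\ell$.

We claim that $v$ is affine. Let $g$ be $f$ conditioned on $\{f\le M\}$, for large $M$, and put $\psi(t,\tau)=\int e^{it\cdot x+i\tau v(x)}g(x)\,dx$. The almost sure identities persist under $g$, so $(e^{i\tau v}g)^{*\ell}=e^{i\tau h_\ell}g^{*\ell}$. Plancherel's theorem gives
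$$\int|\psi(t,\tau)|^{2\ell}\,dt=\int|\psi(t,0)|^{2\ell}\,dt<\infty.$$
Taking roots and letting $\ell\to\infty$ shows that $\sup_t|\psi(t,\tau)|=1$ for every $\tau$. The supremum is attained, by the Riemann–Lebesgue lemma.

The closed subgroup $\{|\psi|=1\}$ of $\mathbb R^{d+1}$ is thus uncountable, and so contains a line, spanned by $(t_0,\tau_0)$ say. Then $t_0\cdot X+\tau_0v(X)$ is constant under $g$, and $\tau_0\neq0$ because $g$ is a density. Letting $M\to\infty$ proves the claim. Finally, $\Lambda$ is self-adjoint and fixes the affine functions, so $\Lambda=\Pi$. $\square$

In a regular parametric model with score $u$, the Fisher information in $S_k$ is $k\langle u,\Lambda_ku\rangle$. The information per summand therefore decreases to $\|\Pi u\|^2$, for any parameter and with no moment condition. For a location parameter and finite variance, monotonicity is due to Artstein, Ball, Barthe and Naor (2004), and convergence to Johnson and Barron (2004).

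## 3. Single jumps or Hermite expansions

*3.1. Two ingredients.* Say that $f$ **has single jumps** if, for every $k\ge2$ and $\varepsilon>0$, there are Borel sets $A$ and $B$ such that $0<\Pr(X\in A)<\varepsilon$ and
$$\Pr\bigl(\{S_k\in B\}\,\triangle\,\{X_i\in A\text{ for some }i\le k\}\bigr)\le\varepsilon\Pr(X\in A). \tag{3.1}$$
The sum then tells, with small relative error, whether a certain rare event happened to one of its terms. The familiar example is a subexponential law, with $A=B=(x,\infty)$.

Next suppose that $X$ has all moments. The quantities (1.2) are affine invariant, so standardise $X$ to have mean zero and identity covariance. Let $\Pi_m$ project $L^2(f)$ onto the polynomials of degree at most $m$. The centred ones form a space of dimension $\nu_m=\binom{d+m}m-1$.

For a symmetric tensor $a$ of order $m$, put $\pi_a=(I-\Pi_{m-1})(a\cdot x^{\otimes m})$. Let
$$\gamma_{m,1}\ge\cdots\ge\gamma_{m,\nu_m-\nu_{m-1}}>0$$
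be the eigenvalues of the quadratic form $\|\pi_a\|^2/m!$, relative to the Euclidean norm $|a|$. They are positive because a nonzero polynomial vanishes only on a null set. For $d=1$ there is one such number for each $m$, namely the squared norm of the $m$th monic orthogonal polynomial of $f$, divided by $m!$.

*3.2. The two regimes.* Write $H_r$ for the monic Hermite polynomials of the standard normal law.

**Dichotomy Theorem.** *Let $f$ be any density on $\mathbb R^d$.*

*(i) If $f$ has single jumps, then $\lambda_j(k)=1$ for all $j$ and $k$.*

*(ii) Otherwise $\mathrm E\,e^{t|X|}<\infty$ for some $t>0$. For each fixed $m\ge1$ and $1\le i\le\nu_m-\nu_{m-1}$,*
$$\lambda_{\nu_{m-1}+i}(k)=k^{1-m}\{\gamma_{m,i}+O(1/k)\}\qquad\text{as }k\to\infty. \tag{3.2}$$
*For large $k$ the first $\nu_m$ values are eigenvalues of $T_k^*T_k$. Let $\mathcal E_{m,k}$ be the span of their eigenfunctions. With $X$ standardised, each function $H_r(t\cdot S_k/\sqrt k)$, for $|t|=1$ and $1\le r\le m$, lies within $L^2$ distance $O(k^{-1/2})$ of $\mathcal E_{m,k}$.*

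These Hermite polynomials also span a space of dimension $\nu_m$, so they describe all of $\mathcal E_{m,k}$ in the limit. In regime (ii), a short Hermite expansion thus retains, asymptotically, the features of $p_k$ for which the convolution structure helps least.

**Remark 1.** One strict inequality $\lambda_j(k)<1$, for a single pair $(j,k)$, forces the entire hierarchy (3.2). No intermediate rate of decay is possible. The proof uses neither smoothness nor Edgeworth expansions.

**Remark 2.** Johnson (2020) studies $\Theta^{(k)}=1/\lambda_2(k)-1$ for $d=1$, under a diagonalisability assumption. He shows that $\Theta^{(k)}/(k-1)$ is nondecreasing and at most $1/\gamma_{2,1}$, and that $\Theta^{(2)}>0$ implies finiteness of all moments. The theorem shows that this sequence either vanishes identically or converges to his upper bound. It also strengthens the moment conclusion to an exponential moment, and (3.1) says exactly which case occurs.

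## 4. How many parameters does a sum have?

For the normal law on the line, (2.2) gives $D_k=k/(k-1)$. For the exponential law it gives $D_2=\infty$, and $D_k=k/(k-2)$ for $k\ge3$. The general result involves Mardia's (1970) skewness $\beta_1=\mathrm E(X_1\cdot X_2)^3$ and kurtosis $\beta_2=\mathrm E|X|^4$, both for standardised $X$.

**Dimension Theorem.** *Suppose that $D_{k_0}<\infty$ for some $k_0\ge2$. Then $f$ is in regime (ii), and $\sum_{j>\nu_m}\lambda_j(k)=O(k^{-m})$ for each $m\ge1$. Consequently $D_k$ decreases to $d$, with*
$$D_k=d+\frac{\beta_2-\beta_1-d}{2k}+O(k^{-2}). \tag{4.1}$$
*One may take $k_0=2$ if $f$ is bounded with bounded support, and $k_0=d+2$ if $f$ is log-concave.*

The exponential law shows that $d+2$ cannot be lowered when $d=1$. The integral in (2.2) is the trace considered by Johnson (2020). His Theorem 2.5 provides further examples on the line, namely sub-Gaussian variables with added Gaussian noise.

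## 5. The exact risk along the bridge

*5.1. Earlier work.* Root-$n$ estimation of $f_k$ for fixed $k$ goes back to Frees (1994) and Saavedra and Cao (2000). Limit theorems and efficiency results, pointwise or in $L_p$ norms, are in Schick and Wefelmeyer (2004), Giné and Mason (2007) and Bandyopadhyay (2012). At the other end, Beran (1982) proved local minimax results for centred sampling distributions with $k=n$.

To connect these ranges we use the loss
$$\mathrm{hel}(p,q)=\int(\sqrt p-\sqrt q)^2\,dx.$$
It is invariant under scaling, so estimating $p_k$ and estimating $f_k$ are the same problem.

*5.2. The local minimax risk.* Assume that, for some $L$ and some $\alpha\in(0,2]$,
$$\mathrm{hel}\{f(\cdot+y),f\}\le L|y|^\alpha\qquad\text{for all }y. \tag{5.1}$$
Fix any sequence $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$. Let $\mathcal F_n$ consist of the densities $\tilde f$ with $|\tilde f-f|\le\varepsilon_nf$ that satisfy (5.1) with constant $2L$. Define
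$$r_{n,k}=\inf_{\hat f_k}\ \sup_{\tilde f\in\mathcal F_n}\mathrm E_{\tilde f}\,\mathrm{hel}(\hat f_k,\tilde f_k),$$
where $\hat f_k$ ranges over probability densities computed from $X_1,\ldots,X_n$.

**Risk Theorem.** *Assume (5.1) and $D_{k_0}<\infty$, and put $k_1=k_0(\lfloor d/\alpha\rfloor+1)$. As $n\to\infty$,*
$$r_{n,k}=\{1+o(1)\}\cdot2\Bigl\{1-\Bigl(1+\frac k{2n}\Bigr)^{-D_k/4}\Bigr\}\qquad\text{uniformly in }k\ge k_1. \tag{5.2}$$
*When $k/n\to0$, this is attained by the histogram of all $\binom nk$ sums, on cubes of side $(k/n)^\beta$, for any fixed $\beta$ with $1/\alpha<\beta<(\lfloor d/\alpha\rfloor+1)/d$.*

*When $k/n$ stays away from zero, it is attained by the normal density with mean $k\bar X$ and covariance $k(1+k/2n)\hat\Sigma$, where $\bar X$ and $\hat\Sigma$ are the sample mean and covariance.*

*Under (5.1) alone, $\liminf_n 4(n/k)\,r_{n,k}\ge D_k$ for each fixed $k\ge2$, also when $D_k=\infty$.*

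For $k=o(n)$, formula (5.2) reduces to $D_k/(4N)$. This is the efficient risk in a regular model with $D_k$ parameters and $N=n/k$ observations.

**Remark 3.** A log-concave density is unimodal along lines and is bounded by $Ce^{-c|x|}$. Hence $\int|f(x+y)-f(x)|\,dx\le C|y|$, and (5.1) holds with $\alpha=1$. So (5.2) applies to every log-concave density, with $k_1=(d+1)(d+2)$. On the line, finite Fisher information gives $\alpha=2$ and $k_1=k_0$.

**Remark 4.** If $f$ satisfies (5.1) but has no exponential moment, then $n\,r_{n,k}\to\infty$ for every fixed $k\ge2$. This reflects the weight that Hellinger loss gives to the tails, and does not conflict with the $L_p$ results in Section 5.1.

## 6. Concluding comments

*6.1. Does estimation keep getting easier?* Per available disjoint sum, Hjort's conjecture is correct at the level of efficiency bounds: every $\lambda_j(k)$ is nonincreasing, for every density. For a given sample size it is not correct. Under the conditions of the Risk Theorem, the risk eventually grows with $k$, because $p_k$ is centred at $\sqrt k\,\mathrm EX$.

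*6.2. Location, scale and shape.* By (3.2), block $m$ contributes about $k^{2-m}\sum_i\gamma_{m,i}/(4n)$ to the bound $kD_k/(4n)$. The location part grows, the covariance part stabilises, and the parts describing non-normal shape vanish. This is a decomposition of the bound. We have not proved separate minimax theorems for the parts.

*6.3. What remains open.* For $k_0\le k<k_1$ we have only the lower bound. The correct Hellinger rates for densities with single jumps are not determined here.

## Appendix: Proofs of the three theorems

Constants $C$ and $c$ may change from line to line. They do not depend on $n$, or on $k$ when $k$ varies.

### A.1. Single jumps and exponential moments

Fix $k\ge2$. We use Weyl's criterion in two directions.

- If a sequence of unit vectors $w\in L^2_0(f_k)$ tends weakly to zero, then $\lambda_j(k)\ge\limsup\rho_k(w)$ for all $j$.
- If all $\lambda_j(k)=1$, there is such a sequence with $\rho_k(w)\to1$.

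A sequence that is bounded in $L^2$ and tends to zero in $L^1$ is weakly null.

*Single jumps imply $\lambda_j(k)=1$.* Take sets as in (3.1), with $\varepsilon\to0$, and write $p=\Pr(X\in A)$. Then
$$\Bigl\|1_B(S_k)-\sum_i1_A(X_i)\Bigr\|^2\le2\varepsilon p+Cp^2=o(p).$$
The function $w=\{1_B-\Pr(S_k\in B)\}/\sqrt{kp}$ therefore has $\|w\|\to1$, $\rho_k(w)\to1$ and $\mathrm E|w|\to0$. This proves part (i).

*The converse.* Suppose that $\lambda_j(k)=1$ for all $j$. Take a weakly null unit sequence $w$ with $\rho_k(w)\to1$, and put $v=w_1$. Then $\|v\|^2\to1/k$ and $\|w(S_k)-\sum_iv(X_i)\|\to0$.

In $v(x)=\int w(s)K(x,s)f_k(s)\,ds$, the part with $K\le M$ is bounded and tends to zero for each $x$. The other part has $L^1$ norm at most $\Pr\{K(X_1,S_k)>M\}^{1/2}$. Hence $\mathrm E|v|\to0$, and so $\mathrm E|v(X_i)v(X_l)|\to0$ for $i\ne l$. It follows that
$$\int_0^\infty\Pr\bigl(\{w(S_k)^2>t\}\,\triangle\,\{\max_iv(X_i)^2>t\}\bigr)\,dt
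=\mathrm E\bigl|w(S_k)^2-\max_iv(X_i)^2\bigr|\to0.$$
On the other hand,
$$\int_1^\infty\Pr(v^2>t)\,dt\ge\|v\|^2-\mathrm E|v|\to1/k.$$
Far enough along the sequence, some $t>1$ therefore gives (3.1), with $A=\{v^2>t\}$ and $B=\{w^2>t\}$, and with $0<\Pr(X\in A)\le\mathrm E|v|<\varepsilon$. Thus a density without single jumps has $\lambda_j(k)<1$ for some $j$ and $k$.

*Exponential moments.* The following truncation is in the spirit of Borovkov and Utev (1984) and Foss and Korshunov (2007). Suppose that $\mathrm E\,e^{t|X|}=\infty$ for all $t>0$. Fix $\varepsilon>0$, and put
$$\varphi(x)=\exp\{t_M\min(|x|,M)\},$$
with $t_M$ chosen so that $\mathrm E\varphi(X)^2=1+\varepsilon$. By monotone convergence, $t_M\downarrow0$ as $M\to\infty$. Hence $\varphi\to1$ pointwise, and both $\mathrm E\varphi(X)$ and $\mathrm E\varphi(X)^{-1}$ tend to 1.

Let $w=\varphi(S_k)-\mathrm E\varphi(S_k)$. The inequalities $\varphi(x)/\varphi(y)\le\varphi(x+y)\le\varphi(x)\varphi(y)$ show that $\mathrm E\{\varphi(S_k)\mid X_1\}=\varphi(X_1)\{1+o(1)\}$ uniformly, and that
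$$\mathrm E|w|\to0,\qquad\|w_1\|^2\to\varepsilon,\qquad\|w\|^2\le(1+\varepsilon)^k-1.$$
So $\lambda_j(k)\ge k\varepsilon/\{(1+\varepsilon)^k-1\}$ for all $j$ and $k$. Letting $\varepsilon\to0$ gives $\lambda_j(k)=1$. A density without single jumps therefore has an exponential moment.

### A.2. From one spectral gap to all orders

In A.2 and A.3, $f$ has no single jumps and $X$ is standardised.

By A.1 and monotonicity, there is a $j$ with $\lambda_j(\ell)<1$ for all large $\ell$. So 1 is an isolated eigenvalue of $\Lambda_\ell$, of finite multiplicity. The corresponding eigenspaces decrease with $\ell$, and by the Information Proposition they eventually equal the range of $\Pi$. Fix such an $\ell$. There is then $\lambda<1$ with $\|T_\ell^*u\|^2\le\lambda\|u\|^2$ whenever $\Pi u=0$.

This implies
$$\|(I-\Pi)h_1\|^2\le C\sum_{s=2}^\ell\|h_s\|^2\qquad\text{for all }h\in L^2(f_\ell). \tag{A.1}$$
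Indeed, subtracting an affine function makes $h$ centred with $\Pi h_1=0$, and leaves the higher kernels unchanged. Then
$$\|T_\ell h\|^2=\langle h,T_\ell^*T_\ell h\rangle\le\sqrt\lambda\,\|h\|\,\|T_\ell h\|.$$
Thus $\ell\|h_1\|^2\le\lambda\|h\|^2$, and (2.1) gives (A.1).

Inequalities like (A.1) go back to Brown (1982) and Johnson and Barron (2004). The main step here is to apply it inside every Hoeffding kernel. For $w\in L^2(f_k)$ define the symmetric tensors
$$a_r(w)=\mathrm E\{w(S_k)\,X_1\otimes\cdots\otimes X_r\}.$$
Let $\Pi^{(i)}$ denote $\Pi$ acting on the $i$th variable. Then $\Pi^{(1)}\cdots\Pi^{(r)}w_r=a_r(w)\cdot(x_1\otimes\cdots\otimes x_r)$, which has norm $|a_r(w)|\le\|w_r\|$.

Let $k\ge r+\ell-1$, and consider
$$(I-\mathrm E_1)\cdots(I-\mathrm E_{r-1})\,\mathrm E_{r+\ell}\cdots\mathrm E_k\,w(S_k).$$
For almost all fixed $X_1,\ldots,X_{r-1}$, this is a square integrable function of $X_r+\cdots+X_{r+\ell-1}$. Its kernel of order $s$ is $w_{r-1+s}(X_1,\ldots,X_{r-1},\cdot)$. Applying (A.1) and integrating bounds $\|(I-\Pi^{(r)})w_r\|^2$. By symmetry the same bound holds in each variable. Commuting projections satisfy $I-\prod_i\Pi^{(i)}\le\sum_i(I-\Pi^{(i)})$, so
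$$\|w_r\|^2\le|a_r(w)|^2+Cr\sum_{s=r+1}^{r+\ell-1}\|w_s\|^2. \tag{A.2}$$

Now fix $m$ and let $k\ge m+\ell-1$. The polynomial $b\cdot s^{\otimes r}/r!$, with $b$ symmetric, has $a_r=b$ and no kernels of order above $r$. Working down from $r=m$, we can therefore find a polynomial $Q$ of degree at most $m$ with $a_r(Q)=a_r(w)$ for $1\le r\le m$. Its part of degree $m$ is $a_m(w)\cdot s^{\otimes m}/m!$, and the polynomial $Q_1$ has the same part of degree $m$.

Apply (A.2) to $w-Q$ for $r=m,m-1,\ldots,1$. The kernels of $w-Q$ of order above $m$ are those of $w$. We obtain
$$(I-\Pi_{m-1})w_1=\frac{\pi_{a_m(w)}}{m!}+e,\qquad\|e\|^2\le C_m\sum_{s=m+1}^{m+\ell-1}\|w_s\|^2. \tag{A.3}$$
In particular,
$$\|e\|^2\le Ck^{-m-1}\sum_{s>m}\binom ks\|w_s\|^2. \tag{A.4}$$

### A.3. Eigenvalues and eigenfunctions

Write $\gamma=\gamma_{m,i}$ and $j=\nu_{m-1}+i$.

*Upper bound.* Consider centred $w$ with $\Pi_{m-1}w_1=0$ and with $a_m(w)$ orthogonal to the first $i-1$ eigentensors of the form $\|\pi_a\|^2/m!$. These are $j-1$ linear conditions. By (A.3),
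$$\|w_1\|\le(\gamma/m!)^{1/2}\|w_m\|+\|e\|.$$
Cauchy–Schwarz, (A.4) and (2.1) now give
$$\rho_k(w)\le k\Bigl\{\frac{\gamma}{m!\binom km}+Ck^{-m-1}\Bigr\}=k^{1-m}\{\gamma+O(1/k)\}.$$
Every space of dimension $j$ contains a nonzero $w$ of this kind, so the bound holds for $\lambda_j(k)$.

*Lower bound.* The map $\mathcal Mq(x)=\mathrm E\,q(x+X)$ preserves the leading part of a polynomial. It is therefore invertible on polynomials of degree at most $m$. Let $q$ be a centred one, whose part of degree $m$ is $a\cdot x^{\otimes m}/m!$ with $a$ in the span of the first $i$ eigentensors. Such $q$ form a space of dimension $j$, and $\|q\|^2\ge\gamma|a|^2/m!$.

Set $w=\mathcal M^{1-k}q$. Then
$$\mathrm E\{w(S_k)\mid X_1,\ldots,X_r\}=(\mathcal M^{1-r}q)(S_r).$$
So $w_1=q$, and the kernels of $w$ are linear functions of $q$ that do not depend on $k$. Also $\|w_m\|=|a|$, and higher kernels vanish. Thus
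$$\|w\|^2\le\binom km|a|^2+Ck^{m-1}\|q\|^2\le(k^m/\gamma+Ck^{m-1})\|q\|^2.$$
Since $\rho_k(w)=k\|q\|^2/\|w\|^2$, this completes the proof of (3.2).

*Eigenfunctions.* For large $k$ we have $\lambda_{\nu_m}(k)>\lambda_{\nu_m+1}(k)$. The first $\nu_m$ values then lie above the essential spectrum and are eigenvalues.

Let $w$ be a centred unit vector orthogonal to $\mathcal E_{m,k}$. By (3.2), $\|w_1\|\le Ck^{-(m+1)/2}$. Using (A.3) and (A.4) at level $r\le m$ gives $|a_r(w)|\le Ck^{-(r+1)/2}$. Hence $|\mathrm E(wV)|\le Ck^{-1/2}$ for the centred variable
$$V=\binom kr^{-1/2}\sum_{i_1<\cdots<i_r}(t\cdot X_{i_1})\cdots(t\cdot X_{i_r}).$$

We finish with the classical link between $V$ and $H_r$; compare Rubin and Vitale (1980). Newton's identities write the $r$th elementary symmetric function of the $t\cdot X_i/\sqrt k$ as a polynomial in their power sums $P_1,\ldots,P_r$. At $P_2=1$ and $P_3=\cdots=P_r=0$, this polynomial equals $H_r(P_1)/r!$. The variables $P_2-1,P_3,\ldots,P_r$ are $O(k^{-1/2})$ in every $L^p$, and $P_1$ is bounded in every $L^p$. Therefore
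$$\bigl\|V-H_r(t\cdot S_k/\sqrt k)/\sqrt{r!}\bigr\|=O(k^{-1/2}).$$
The Hermite polynomial thus has inner product $O(k^{-1/2})$ with the constant 1 and with every such $w$. This proves the Dichotomy Theorem. $\square$

### A.4. Proof of the Dimension Theorem

For any density, any orthonormal family $\{w\}$ in $L^2(f_k)$, and $b=\lfloor k/r\rfloor\ge2$, we have
$$\sum_w\|w_r\|^2\le(D_b/b)^r. \tag{A.5}$$
To see this, place $X_1,\ldots,X_r$ in $r$ disjoint blocks of $b$ summands each. Conditioning on the block sums is a contraction from $L^2(f_k)$ to $L^2(f_b)^{\otimes r}$. Following it by $(b^{-1/2}T_b)^{\otimes r}$, where $T_b$ is extended by zero on constants, produces $w_r$. The squared Hilbert–Schmidt norm of this tensor power is $(D_b/b)^r$.

If $D_{k_0}<\infty$, then $\lambda_j(k_0)\to0$, so $f$ is in regime (ii). The operator $\Pi_mT_k$ has rank at most $\nu_m$. Summing (A.3) over an orthonormal basis and using (A.5) gives
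$$\sum_{j>\nu_m}\lambda_j(k)\le\|(I-\Pi_m)T_k\|^2_{\rm HS}\le Ck\sum_{s=m+1}^{m+\ell-1}\Bigl(\frac{D_{k_0}}{\lfloor k/s\rfloor}\Bigr)^s=O(k^{-m}).$$
The linear functions show that the first $d$ values equal 1. Projecting the products $x_ix_l$ on the affine functions gives $2\sum_i\gamma_{2,i}=\beta_2-d-\beta_1$. Now (4.1) follows from (3.2).

If $f$ is bounded with bounded support, the integral in (2.2) for $k=2$ is at most $\sup f$ times the volume of $\{f_2>0\}$.

Finally let $f$ be log-concave and $k=d+2$. Given $S_k=s$, the vector $(X_1,\ldots,X_k)$ has a log-concave, permutation invariant density on the plane $\sum x_i=s$. Let $\sigma$ be the cyclic shift of the $k$ components. For a probability vector $(t_0,\ldots,t_{k-1})$ with $t_0\ge3/4$, consider the map $\sum_jt_j\sigma^j$. It preserves the plane and does not decrease the density. It shrinks distances by a factor of at most 2, so its Jacobian is bounded below.

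For $z\ge1$ let $G_z=\{|x_i|\le z\text{ for }i\ge2\}$. Points in the image of $G_z$ have components $t_js+O(z)$. Vectors $t$ that are more than $Cz/|s|$ apart therefore give disjoint images. There are at least $c(|s|/z)^{k-1}$ such vectors, so
$$\Pr(G_z\mid S_k=s)\le Cz^{k-1}(1+|s|)^{1-k}.$$

Let $g_z$ be the subdensity of $X_2+\cdots+X_k$ on $G_z$. Since $f(x)\le Ce^{-c|x|}$, we have $f_{k-1}-g_z\le C_1e^{-cz}$. Where $f_{k-1}>0$, choose the least integer $z\ge1$ with $f_{k-1}\ge2C_1e^{-cz}$. There $f_{k-1}\le2g_z$ and $f_{k-1}\le Ce^{-cz}$. Hence $f_{k-1}^2\le C\sum_{z\ge1}e^{-cz}g_z$, and (2.2) gives
$$1+D_k/k\le C\sum_{z\ge1}e^{-cz}\int_{f_k>0}\Pr(G_z\mid S_k=s)\,ds.$$
This is finite because $k-1>d$. $\square$

### A.5. Proof of the Risk Theorem: preliminaries and upper bounds

By passing to subsequences, it suffices to treat three kinds of sequence $k=k_n\ge k_1$:

- (a) $k$ is constant;
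- (b) $k\to\infty$ and $N=n/k\to\infty$;
- (c) $k/n\to\tau\in(0,\infty]$.

In (a) and (b), the right side of (5.2) is asymptotic to $D_k/(4N)$. In (c) it tends to $2-2(1+\tau/2)^{-d/4}$. Let $\tilde f\in\mathcal F_n$ be an arbitrary sequence, and mark quantities computed under it by a tilde. We need three facts.

*First, $\tilde D_k=D_k+o(1)$.* For fixed $k\ge k_0$ this follows from (2.2), as all the density ratios tend uniformly to 1. When $k\to\infty$, use $d\le\tilde D_k\le\tilde D_l\to D_l$ for fixed $l\ge k_0$, and let $l\to\infty$.

*Second, a linearisation.* Let $N\to\infty$ and let $\xi\ge-1$ be random variables. Suppose that for each $\eta>0$ we can write $\xi=\xi'+\xi''$, with $\mathrm E\,\xi'^4=O(N^{-2})$ and $\limsup\sqrt N\|\xi''\|\le\eta$. Then
$$\|\sqrt{1+\xi}-1-\xi/2\|=o(N^{-1/2}). \tag{A.6}$$
Indeed, the expression inside the norm has absolute value at most $\frac12\min(\xi^2,|\xi|)\le2\xi'^2+|\xi''|$.

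*Third, a local limit theorem.* If $k\to\infty$, the density $q_k$ of $(S_k-k\tilde\mu)/\sqrt k$ under $\tilde f$ converges in $L^1$ to the $N(0,\Sigma)$ density. Here $\tilde\mu$ is the mean of $\tilde f$ and $\Sigma$ is the covariance of $f$. For a fixed density with finite second moments this is Prokhorov's theorem; see Bally and Caramellino (2016).

For varying $\tilde f$, the bound $\tilde f\ge f/2$ lets us regard at least $l=\lfloor k/4\rfloor$ summands as drawn from $f$, with probability tending to one. Uniformly in $y$, therefore,
$$\int|q_k(x+y)-q_k(x)|\,dx\le\int|f_l(x+\sqrt k\,y)-f_l(x)|\,dx+o(1)\le C|y|+o(1).$$
So convolution with a normal density of scale $\delta$ changes $q_k$ by at most $C\delta+o(1)$ in $L^1$. The convolved densities converge in $L^1$, by Lyapunov's and Scheffé's theorems. Letting $\delta\to0$ proves the fact.

*The histogram, in cases (a) and (b).* Work under $\tilde f$, with cubes of side $b=N^{-\beta}$. Let $\bar f_k$ be the cubewise average of $\tilde f_k$. On a cube $Q$, let $a^2$ and $a'$ be the averages of $\tilde f_k$ and $\tilde f_k^{1/2}$. Then
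$$\int_Q(\tilde f_k^{1/2}-a)^2=2b^da(a-a')\le2b^d(a^2-a'^2)=b^{-d}\iint_{Q\times Q}\{\tilde f_k^{1/2}(x)-\tilde f_k^{1/2}(y)\}^2\,dx\,dy.$$
Convolution does not increase Hellinger distance, so $\tilde f_k$ inherits (5.1) with constant $2L$. Summing over cubes gives $\mathrm{hel}(\bar f_k,\tilde f_k)\le Cb^\alpha=o(1/N)$.

Call a cube *inner* if it has positive probability and meets the ball $|s|\le C_2k\log N$. By convexity, $\mathrm E\,e^{t|S_k|/k}\le\mathrm E\,e^{t|X|}\le C$. For large $C_2$, the other cubes therefore have total probability $O(N^{-2})$. They contribute $O(N^{-2})$ to $\mathrm E\,\mathrm{hel}(\hat f_k,\bar f_k)$. The number of inner cubes is at most $C(kN^\beta\log N)^d$.

Draw $s$ from $\tilde f_k$, independently of the sample. Put $\xi=\hat f_k(s)/\bar f_k(s)-1$ on inner cubes, and $\xi=0$ elsewhere. The inner cubes contribute $\|\sqrt{1+\xi}-1\|^2$ to the expected loss.

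Let $\xi_1$ be the first order Hoeffding term of $\xi$ in the sample, and let $R=\lfloor k/k_0\rfloor$. Apply (2.1) to the normalised indicators of the inner cubes, which are orthonormal. Using (A.5) for the orders $r\le R$, together with $\binom kr\le(ek/r)^r$, we find
$$\|\xi_1\|^2\le\frac{\tilde D_k}N,\qquad
\|\xi-\xi_1\|^2\le\sum_{r=2}^R\Bigl(\frac{2e\tilde D_{k_0}}N\Bigr)^r+CN^{-R-1}(kN^\beta\log N)^d.$$
The second bound is $o(1/N)$, because $R\ge\lfloor d/\alpha\rfloor+1>\beta d$ and $k<k_0(R+1)$.

It remains to justify (A.6). Let $\kappa(x,s)$ be the kernel of $\tilde T_k$, and $\bar\kappa$ its conditional average over the cube containing $s$. On inner cubes,
$$\sqrt N\,\xi_1=n^{-1/2}\sum_{i\le n}\bar\kappa(X_i,s).$$
For each $\eta>0$ we split $\kappa=\kappa'+\kappa''$, with both parts centred in $x$, with $\kappa'$ bounded in $L^4$, and with $\limsup\|\kappa''\|\le\eta$.

- In case (a), $\tilde K\le CK$ makes $\kappa^2$ uniformly integrable. Truncate $\kappa$ and centre the result.
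- In case (b), let $\kappa'$ be the inner product of the standardised versions of $x$ and $s$. These are $d$ pairs of singular functions with singular value 1, so $\|\kappa''\|^2=\tilde D_k-d\to0$.

Averaging over cubes contracts $L^2$ and $L^4$. A normalised sum of centred i.i.d. terms has fourth moment at most three times that of one term. So (A.6) applies. The triangle inequality now yields
$$\mathrm E\,\mathrm{hel}(\hat f_k,\tilde f_k)\le\{D_k+o(1)\}/(4N).$$

*The normal estimator, in case (c).* For $\tau=\infty$, use $\mathrm{hel}\le2$. For finite $\tau$, standardise. The target tends in $L^1$ to $N(0,I)$. The estimator tends in law to $N(\sqrt\tau Z,vI)$, with $Z$ standard normal and $v=1+\tau/2$. The expected affinity $\mathrm E\int(\hat f_k\tilde f_k)^{1/2}$ therefore tends to
$$\Bigl(\frac{2\sqrt v}{1+v}\Bigr)^{d/2}\mathrm E\exp\Bigl\{-\frac{\tau|Z|^2}{4(1+v)}\Bigr\}=v^{-d/4},$$
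as required. Such variance inflation is familiar from predictive densities (Aitchison, 1975).

### A.6. Proof of the Risk Theorem: lower bounds

Choose an orthonormal basis $u_1,u_2,\ldots$ of $L^2_0(f)$ consisting of bounded Lipschitz functions, and put $u=(u_1,\ldots,u_J)$. Let
$$f_\theta=f\,(1+\theta\cdot u/\sqrt n),\qquad|\theta|\le M.$$
The factor $(1+\theta\cdot u/\sqrt n)^{1/2}$ tends uniformly to 1, and its Lipschitz constant tends to zero. Since also $\sqrt n\,\varepsilon_n\to\infty$, all the $f_\theta$ belong to $\mathcal F_n$ for large $n$.

Give $\theta$ the uniform prior on the ball. Let $\theta'$ be drawn from the posterior, independently of $\theta$ given the data. For any estimator, Cauchy–Schwarz gives
$$\mathrm E\int(\hat f_kf_{\theta,k})^{1/2}\le\Bigl[\mathrm E\int\{\mathrm E(f_{\theta,k}^{1/2}\mid\text{data})\}^2\Bigr]^{1/2}
=\Bigl\{\mathrm E\int(f_{\theta,k}f_{\theta',k})^{1/2}\Bigr\}^{1/2}.$$
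Consequently,
$$r_{n,k}\ge2-2\Bigl\{\mathrm E\int(f_{\theta,k}f_{\theta',k})^{1/2}\Bigr\}^{1/2}\ge\tfrac12\,\mathrm E\,\mathrm{hel}(f_{\theta,k},f_{\theta',k}). \tag{A.7}$$

Under $f$, the log likelihood ratio is $\theta\cdot Z_n-|\theta|^2/2+o_p(1)$, uniformly on the ball, with $Z_n$ asymptotically standard normal. The likelihood ratios have second moments at most $e^{M^2}$. Hence $(\theta,\theta')$ converges in law to the corresponding pair in the experiment $N(\theta,I_J)$. In that experiment, $\theta-\theta'$ tends in law to $N(0,2I_J)$ as $M\to\infty$. We let $n$, $M$ and $J$ tend to infinity in that order.

*Cases (a) and (b).* Expanding the product gives
$$\frac{f_{\theta,k}}{f_k}=\mathrm E\Bigl[\prod_{i\le k}\{1+\theta\cdot u(X_i)/\sqrt n\}\Bigm|S_k\Bigr]=1+N^{-1/2}T_k^*(\theta\cdot u)+\xi'',$$
where
$$\|\xi''\|^2\le(1+|\theta|^2/n)^k-1-k|\theta|^2/n=O(N^{-2}).$$
The function $T_k^*(\theta\cdot u)$ is bounded in $L^4$. By (A.6), uniformly on the ball,
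$$4N\,\mathrm{hel}(f_{\theta,k},f_{\theta',k})\to(\theta-\theta')^{\sf T}G(\theta-\theta').$$
Here $G_{ij}=\langle u_i,\Lambda_ku_j\rangle$ in case (a). In case (b), $G_{ij}=\langle u_i,\Pi u_j\rangle$ by the Information Proposition.

Now (A.7) and Fatou's lemma give $\liminf4N\,r_{n,k}\ge\mathrm{tr}\,G$. As $J\to\infty$, this trace tends to $D_k$ in case (a) and to $d=\lim D_k$ in case (b). The argument for (a) used neither $k\ge k_1$ nor finiteness of $D_k$, so it also proves the last assertion of the theorem.

*Case (c).* Standardise $X$ under $f$, and let $B=\mathrm E\,Xu(X)^{\sf T}$. Under $f_\theta$ the mean is $B\theta/\sqrt n$. For finite $\tau$, the local limit theorem of A.5 gives
$$\int(f_{\theta,k}f_{\theta',k})^{1/2}\to\exp\{-\tau|B(\theta-\theta')|^2/8\},$$
uniformly on the ball. When $\theta-\theta'$ is $N(0,2I_J)$, this limit has mean $\det(I_d+\tau BB^{\sf T}/2)^{-1/2}$. Parseval's identity shows that $BB^{\sf T}\to I_d$. The first inequality in (A.7) therefore yields
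$$\liminf r_{n,k}\ge2-2(1+\tau/2)^{-d/4}.$$
If $k/n\to\infty$, the affinity is asymptotically at most the same expression for every finite $\tau$, and the lower bound becomes 2. $\square$

## References

Aitchison, J. (1975). Goodness of prediction fit. *Biometrika* **62**, 547–554.

Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *Journal of the American Mathematical Society* **17**, 975–982.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22**, 2442–2485.

Bandyopadhyay, S. (2012). A note on efficient density estimators of convolutions. *Journal of Statistical Planning and Inference* **142**.

Beran, R. (1982). Estimated sampling distributions: the bootstrap and competitors. *Annals of Statistics* **10**, 212–225.

Borovkov, A.A. and Utev, S.A. (1984). On an inequality and a related characterization of the normal distribution. *Theory of Probability and its Applications* **28**, 219–228.

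Brown, L.D. (1982). A proof of the central limit theorem motivated by the Cramér–Rao inequality. In *Statistics and Probability: Essays in Honor of C.R. Rao*, 141–148. North-Holland, Amsterdam.

Courtade, T.A. (2016). Monotonicity of entropy and Fisher information: a quick proof via maximal correlation. *Communications in Information and Systems* **16**, 111–115.

Dembo, A., Kagan, A. and Shepp, L.A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7**, 343–350.

Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science* **23**, 151–178.

Eagleson, G.K. (1964). Polynomial expansions of bivariate distributions. *Annals of Mathematical Statistics* **35**, 1208–1215.

Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *Annals of Probability* **35**, 366–383.

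Frees, E.W. (1994). Estimating densities of functions of observations. *Journal of the American Statistical Association* **89**, 517–525.

Giné, E. and Mason, D.M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Annals of Statistics* **35**, 1105–1145.

Hjort, N.L. (1999). Towards semiparametric bandwidth selectors for kernel density estimators. Report, University of Oslo; arXiv:2602.13518.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19**, 293–325.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Transactions on Information Theory* **66**, 4992–5002; arXiv:1905.11913.

Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probability Theory and Related Fields* **129**, 391–409.

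Mardia, K.V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika* **57**, 519–530.

Rubin, H. and Vitale, R.A. (1980). Asymptotic distribution of symmetric statistics. *Annals of Statistics* **8**, 165–170.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canadian Journal of Statistics* **28**, 799–815.

Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *Journal of Nonparametric Statistics* **16**, 925–935.
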